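\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{\sffamily\bfseries An Elementary Proof of Global Convergence\\ for Factorized Trace Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trace norm regularized problems are often solved by gradient descent on two matrix factors. Ciliberto, Stamos and Pontil gave an exact test for the global optimality of a critical point. They deduced that, with $\min(n,m)$ columns in each factor, gradient descent almost never converges to a non-optimal point. Their argument rests on a classification of the critical points, the subdifferential of the trace norm and the center-stable manifold theorem. We give a proof that needs none of the three. A dimension count produces an escape direction, and a one-line inequality shows that two runs which differ in an unstable direction cannot both stay near a saddle. The same inequality covers losses with a discontinuous Hessian, which the original statement allows but the manifold theorem does not. We also make explicit two conditions that the original proof leaves implicit, on the step size and on the existence of the limit.
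\end{abstract}

\section{Introduction}

The trace norm is the usual convex surrogate for the rank in matrix completion and multitask learning. On large problems one writes the unknown $n\times m$ matrix as a product $AB^\top$ and penalizes the squared Frobenius norms of the factors \cite{srebro}. The new objective is smooth but not convex, so a local method could stop at a point that does not solve the original problem.

Ciliberto, Stamos and Pontil \cite{csp} addressed this with two theorems. The first \cite[Thm.~3]{csp} says that a critical point solves the convex problem exactly when the operator norm of the loss gradient is at most the regularization parameter. The second \cite[Thm.~5]{csp} builds on the first, and says that gradient descent finds a global minimizer from almost every start once the factors have at least $\min(n,m)$ columns. Its hardest step is imported from \cite{lee}, which in turn relies on the center-stable manifold theorem. Later results on saddle avoidance invoke the same theorem \cite{pp}, or construct invariant graphs through a contraction on a space of Lipschitz functions \cite{mb}.

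In this paper we prove both results from first principles. The main simplification is that no invariant manifold is constructed. Such a construction finds, on each unstable fiber, a point whose orbit is trapped near the saddle. For a statement about measure it is enough that there is \emph{at most} one such point, and this follows by subtracting two orbits. The first theorem is proved exactly as stated. The second is false if read literally, and we prove it in the form that the argument of \cite{csp} addresses: almost surely, the limit is a global minimizer whenever it exists. As in \cite{csp}, the existence of the limit is obtained from the Kurdyka-\L ojasiewicz inequality.

Sec.~\ref{sec:setting} fixes the notation and the meaning of the convergence statement. Sec.~\ref{sec:analysis} presents the results and relates them to earlier work. The proofs are in the Appendix. For losses with a continuous Hessian, the case to which \cite{lee} applies, the whole argument for saddle avoidance is contained in Appendices~\ref{app:aux} and~\ref{app:proofs}.

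\section{Background and Problem Setting}\label{sec:setting}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the trace norm. As in \cite{csp}, we fix $\lambda>0$ and a loss $\ell:\R^{n\times m}\to\R$ that is convex, is twice differentiable and has a Lipschitz gradient. The convex objective is
\[
f(W)=\ell(W)+\lambda\|W\|_* .
\]
We use two textbook properties of the trace norm:
\begin{equation}\label{eq:trace}
\max_{\|X\|_*\le1}\lb G,X\rb=\|G\|,
\qquad
\|AB^\top\|_*\le\tfrac12\big(|A|^2+|B|^2\big).
\end{equation}

\subsection{The Factorized Problem}

Stack $A\in\R^{n\times r}$ and $B\in\R^{m\times r}$ into $Z=\binom AB$, and set
\[
g(Z)=\ell(AB^\top)+\frac\lambda2|Z|^2,\qquad
G(Z)=\nabla\ell(AB^\top),\qquad
S(Z)=\begin{pmatrix}\lambda I&G(Z)\\G(Z)^\top&\lambda I\end{pmatrix}.
\]
For a direction $\Delta=\binom EF$, put $Y=EB^\top+AF^\top$. Direct computation gives
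\begin{align}
\lb\Delta,S(Z)\Delta\rb&=\lambda|\Delta|^2+2\lb G(Z),EF^\top\rb,\label{eq:form}\\
\nabla g(Z)&=S(Z)Z,\label{eq:grad}\\
\nabla^2g(Z)[\Delta,\Delta]&=\lb\Delta,S(Z)\Delta\rb+\nabla^2\ell(AB^\top)[Y,Y].\label{eq:hess}
\end{align}

\subsection{Gradient Descent}\label{sec:gd}

Gradient descent (GD) with step $\gamma>0$ is the iteration $Z_{k+1}=T(Z_k)$, where $T(Z)=Z-\gamma\nabla g(Z)$. Theorem~5 of \cite{csp} asserts that, for $r\ge\min(n,m)$, almost every orbit converges to a global minimizer of $g$. Three points need attention.

\begin{itemize}
\item \textbf{Which step?} No step works for almost all starting points. Take $n=m=r=1$ and $\ell(w)=w^2/2$, so that
\[
T(a,b)=\big((1-\gamma\lambda-\gamma b^2)\,a,\ (1-\gamma\lambda-\gamma a^2)\,b\big).
\]
If $a^2,b^2>3/\gamma$, then $|a|$ and $|b|$ at least double at every iteration. The proof in \cite{csp} takes $\gamma<1/L$ for a global Lipschitz constant $L$ of $\nabla g$, which need not exist.

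We call $\gamma$ \emph{admissible} for a set $\Omega$ of starting points if $\gamma L<1$, where $L$ is a Lipschitz constant of $\nabla g$ on an open convex set $D$ that contains $\{g\le g(Z_0)\}$ for every $Z_0\in\Omega$. The choice in \cite{csp} is the case where $D$ is the whole space. If $\ell$ is bounded below and $\Omega$ is bounded, then $D$ can be a ball, and every sufficiently small step is admissible.

\item \textbf{Does the limit exist?} The proof in \cite{csp} rules out convergence to a saddle, but does not show that the iterates converge. Convergence appears in \cite[Cor.~8]{csp} under the Kurdyka-\L ojasiewicz (KL) inequality. We keep this division, and make no claim that the limit exists without that inequality.

\item \textbf{How smooth is the loss?} The result of \cite{lee} requires a continuous Hessian, while \cite{csp} assumes only that the Hessian exists. The difference matters for general objectives, as an example in Appendix~\ref{app:rough} shows. We work under the weaker assumption.
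\end{itemize}

\section{Analysis}\label{sec:analysis}

The argument has four steps.
\begin{itemize}
\item (Thm.~\ref{thm:criterion}) A critical point solves the convex problem if and only if $\|G\|\le\lambda$.
\item (Prop.~\ref{prop:escape}) For $r\ge\min(n,m)$, counting the eigenvalues of $S$ shows that every other critical point is a strict saddle.
\item (Prop.~\ref{prop:trap}) Comparing two orbits shows that the points trapped near such a saddle form a null set.
\item (Thm.~\ref{thm:convergence}) Countably many preimages of these sets contain every start that leads to a non-optimal limit.
\end{itemize}

\begin{remark}[Earlier work]
The certificate $S\succeq0$ and the rank-one escape direction come from low rank semidefinite optimization \cite{bmp,journee}. Our proof of Thm.~\ref{thm:criterion} is a pared-down form of the duality argument in \cite{bmp,hv}, and we claim no new idea for it. Strict saddle properties of $g$ are also proved in \cite{lzt,opy} under conditioning assumptions on the loss. In particular, \cite{opy} includes $r=\min(n,m)$ and, like \cite{csp}, uses simultaneous singular value decompositions.

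The inequality behind Prop.~\ref{prop:trap} is a form of the classical invariant cone estimate \cite[Sec.~6.2]{kh}. Two nearby runs of GD are compared in \cite{jin}, for objectives with a Lipschitz Hessian. The covering argument of the last step is that of \cite{pp}. Our contribution is to reduce the theorem to an eigenvalue count and the cone estimate alone, and to show that these also suffice when the Hessian is discontinuous.
\end{remark}

\subsection{Critical Points and the Optimality Criterion}

The first result holds for every $r$.

\begin{theorem}[Optimality Criterion]\label{thm:criterion}
Suppose that $\nabla g$ vanishes at $Z=\binom AB$. The product $AB^\top$ minimizes $f$ if and only if $\|G(Z)\|\le\lambda$. In that case $Z$ is also a global minimizer of $g$.
\end{theorem}

The reason is that linearizing the loss turns $f$, up to a constant, into a positively homogeneous function. Such a function is either nonnegative or unbounded below. Criticality enters only through the scalar equation $\lb Z,\nabla g(Z)\rb=0$, so no description of the critical points is needed.

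\subsection{Escape Directions and Trapped Points}

Call a critical point $Z_*$ \emph{spurious} if $\|G(Z_*)\|>\lambda$. The matrix $S(Z_*)$ has at most $\min(n,m)$ nonpositive eigenvalues, and at a spurious point one of them is negative. Its kernel, which contains the columns of $Z_*$, is then too small to hold $\min(n,m)$ independent vectors.

\begin{proposition}[Escape Direction]\label{prop:escape}
If $r\ge\min(n,m)$, then $\nabla^2g$ has a negative eigenvalue at every spurious point.
\end{proposition}

The next statement takes the place of the center-stable manifold theorem.

\begin{proposition}[Trapped Points]\label{prop:trap}
Let $r\ge\min(n,m)$, let $\nabla g$ be $L$-Lipschitz on an open set $D$, and let $\gamma L<1$. Every spurious point $Z_*\in D$ is the center of a closed ball $U\subset D$ of positive radius such that
\[
\Sigma(U)=\{Z:\ T^k(Z)\in U\text{ for all }k\ge0\}
\]
has Lebesgue measure zero.
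\end{proposition}

\subsection{Global Convergence}

We say that $g$ satisfies the \emph{KL inequality} if, for every critical point $Z_*$, there are $\kappa,\eta>0$ and $\alpha\in[0,1)$ such that
\begin{equation}\label{eq:kl}
|\nabla g(Z)|\ge\kappa\,\big(g(Z)-g(Z_*)\big)^\alpha
\qquad\text{whenever }|Z-Z_*|<\eta\text{ and }g(Z)>g(Z_*).
\end{equation}
This holds when $\ell$, and hence $g$, is real analytic or semi-algebraic \cite{bdl}. The square and logistic losses are examples.

\begin{theorem}[Global Convergence]\label{thm:convergence}
Let $r\ge\min(n,m)$ and let $\gamma$ be admissible for $\Omega$.
\begin{enumerate}
\item[(a)] For almost every $Z_0\in\Omega$ the following holds: if GD converges, its limit $\binom AB$ is a global minimizer of $g$, and $AB^\top$ minimizes $f$.
\item[(b)] If moreover $\ell$ is bounded below and $g$ satisfies the KL inequality, then GD converges from every $Z_0\in\Omega$. Hence it converges to a global minimizer from almost every $Z_0\in\Omega$.
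\end{enumerate}
\end{theorem}

\section{Conclusions}

The optimality criterion of \cite{csp} follows from homogeneity. Avoidance of spurious points follows from an eigenvalue count and one inequality applied to the difference of two orbits. Besides linear algebra and calculus, the proof uses only basic facts on Lebesgue measure. One question is settled neither in \cite{csp} nor here: whether, for small steps, GD converges from almost every start when $g$ does not satisfy the KL inequality.

\appendix
\section*{Appendix}

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Eigenvalues of $S$]\label{lem:count}
The least eigenvalue of $S(Z)$ is $\lambda-\|G(Z)\|$. At most $\min(n,m)$ of its eigenvalues, counted with multiplicity, are nonpositive.
\end{lemma}

\begin{proof}
The quadratic form of $S$ is $\lambda(|u|^2+|v|^2)+2u^\top Gv$, and its minimum on the unit sphere is $\lambda-\|G\|$. It is positive definite on $\R^n\times\{0\}$ and on $\{0\}\times\R^m$, so at least $\max(n,m)$ of the $n+m$ eigenvalues are positive.
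\end{proof}

\begin{lemma}[Cone Inequality]\label{lem:cone}
Let $H_*$ be a symmetric positive semidefinite operator on a Euclidean space, let $\eps>0$, and let $\tau>0$ be at distance at least $3\eps$ from the spectrum of $H_*$. Let $P_\tau$ be the orthogonal projection onto the sum of the eigenspaces with eigenvalue above $\tau$, and put
\[
\varphi_\tau(x)=|P_\tau x|-|x-P_\tau x|.
\]
If $\|H-H_*\|\le\eps$, then $\varphi_\tau(Hx)\ge\tau\varphi_\tau(x)+\eps|x|$ for every $x$.
\end{lemma}

\begin{proof}
Since $\varphi_\tau$ is $2$-Lipschitz and $P_\tau$ commutes with $H_*$,
\[
\varphi_\tau(Hx)+2\eps|x|\ge\varphi_\tau(H_*x)
\ge(\tau+3\eps)|P_\tau x|-(\tau-3\eps)|x-P_\tau x|
\ge\tau\varphi_\tau(x)+3\eps|x|.\qedhere
\]
\end{proof}

The last lemma is the usual descent estimate.

\begin{lemma}[Descent]\label{lem:descent}
If $\gamma$ is admissible for $\Omega$ and $Z_0\in\Omega$, then the orbit stays in the closed set $K=\{g\le g(Z_0)\}\subset D$, and $g(Z_{k+1})\le g(Z_k)-\frac\gamma2|\nabla g(Z_k)|^2$.
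\end{lemma}

\begin{proof}
Let $Z\in K$ and $Z(t)=Z-t\nabla g(Z)$ for $t\in[0,\gamma]$. If $Z(t)\in D$, the Lipschitz bound on the convex set $D$ gives $g(Z(t))\le g(Z)-\frac t2|\nabla g(Z)|^2$, so $Z(t)\in K$. The set of such $t$ is therefore both open and closed in $[0,\gamma]$. It contains $0$, hence also $\gamma$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:criterion}]
Write $W=AB^\top$, $G=G(Z)$, $S=S(Z)$ and $h(X)=\lb G,X\rb+\lambda\|X\|_*$. The matrix $W$ minimizes $f$ if and only if it minimizes $h$. Indeed, convexity of $\ell$ and of the norm give, for every $X$ and as $t\downarrow0$,
\[
f(X)-f(W)\ge h(X)-h(W),\qquad
f\big(W+t(X-W)\big)-f(W)\le t\big(h(X)-h(W)\big)+o(t).
\]
By \eqref{eq:trace}, \eqref{eq:form} and \eqref{eq:grad} we have $h(W)\le\frac12\lb Z,SZ\rb=0$. If $\|G\|\le\lambda$, then $h\ge0$ everywhere, so $W$ minimizes $h$. If $\|G\|>\lambda$, then $h$ takes a negative value, so by homogeneity it has no minimizer.

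Finally, $\|G\|\le\lambda$ implies $S\succeq0$. Convexity of $\ell$ and \eqref{eq:form} then give, for every $\tilde Z$,
\[
g(\tilde Z)-g(Z)\ge\tfrac12\lb\tilde Z,S\tilde Z\rb-\tfrac12\lb Z,SZ\rb\ge0.\qedhere
\]
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:escape}]
Let $Z_*$ be spurious. By Lemma~\ref{lem:count}, $S=S(Z_*)$ has a unit eigenvector $w$ with a negative eigenvalue, and $\dim\ker S<\min(n,m)\le r$. The $r$ columns of $Z_*$ lie in $\ker S$ by \eqref{eq:grad}, so $Z_*q=0$ for some unit vector $q$. For $\Delta=wq^\top$ we then have $Y=0$ in \eqref{eq:hess}, and $\nabla^2g(Z_*)[\Delta,\Delta]=w^\top Sw<0$.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:trap} when $\nabla^2\ell$ is continuous]
The derivative $H_*=T'(Z_*)=I-\gamma\nabla^2g(Z_*)$ is positive definite because $\gamma L<1$. By Prop.~\ref{prop:escape} it has an eigenvector $e$ with eigenvalue $\rho>1$. Choose $\tau\in(1,\rho)$ outside its spectrum, choose $\eps$ as in Lemma~\ref{lem:cone}, and choose $U$ so that $\|T'-H_*\|\le\eps$ on $U$.

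Let $\Delta_k$ be the difference of two orbits that stay in $U$. Then $\Delta_{k+1}=H_k\Delta_k$, where $H_k$ is the average of $T'$ over a segment in $U$. Lemma~\ref{lem:cone} gives
\[
\varphi_\tau(\Delta_k)\ge\tau^k\varphi_\tau(\Delta_0).
\]
The left side is bounded, so $\varphi_\tau(\Delta_0)\le0$, and $\Delta_0$ is not a nonzero multiple of $e$. Thus the closed set $\Sigma(U)$ meets each line parallel to $e$ at most once. By Fubini's theorem it is null.
\end{proof}

Continuity of the Hessian is used nowhere else, and Appendix~\ref{app:rough} removes it.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:convergence}(a)]
By Lemma~\ref{lem:descent}, an orbit from $\Omega$ lies in $D$, and so does its limit if it has one. The limit is fixed by $T$, hence critical. By Thm.~\ref{thm:criterion} we need only exclude spurious limits.

The interiors of the balls in Prop.~\ref{prop:trap} cover the spurious points of $D$. Choose countably many of these balls, $U_1,U_2,\dots$, whose interiors still do. An orbit with a spurious limit has $Z_k\in\Sigma(U_j)$ for some $j$ and $k$. On $D$ we have
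\[
|T(Z)-T(\tilde Z)|\ge(1-\gamma L)\,|Z-\tilde Z|.
\]
So $T|_D$ has a Lipschitz inverse on its image, and preimages of null sets under $T|_D$ are null. The starting point therefore belongs to the null set $\bigcup_{j,k}(T|_D)^{-k}\big(\Sigma(U_j)\big)$.
\end{proof}

\section{Losses with a Discontinuous Hessian}\label{app:rough}

By \eqref{eq:grad} we can write $T(Z)=M(Z)Z$ with $M(Z)=I-\gamma S(Z)$. The matrix $M$ is locally Lipschitz in $Z$ even when $T'$ is discontinuous, so we apply Lemma~\ref{lem:cone} to $M$ instead. The first step below is a special case of the Perron theory of linear recurrences with nearly constant coefficients, which we prove directly.

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:trap} in general]
On $D$, the bound $\gamma L<1$, the identity \eqref{eq:hess} and convexity of $\ell$ give
\[
0\le\lb\Delta,T'(Z)\Delta\rb\le\lb\Delta,M(Z)\Delta\rb\qquad\text{for all }\Delta.
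\]
Hence $M(Z)\succeq0$ and, since $T'(Z)$ is symmetric, $\|T'(Z)\|\le\|M(Z)\|$.

Let $H_*=M(Z_*)$. By Lemma~\ref{lem:count}, its largest eigenvalue $\rho$ exceeds $1$, and at most $r$ of its eigenvalues are $\ge1$. Let $w$ be a unit eigenvector for $\rho$. Choose, in this order:
\begin{itemize}
\item $\theta\in(0,1)$ such that $[\theta,1)$ contains no eigenvalue, so that $\operatorname{rank}P_\theta\le r$;
\item $\tau$ outside the spectrum with $\max(1,\theta\rho)<\tau<\rho$;
\item $\eps>0$ such that Lemma~\ref{lem:cone} applies to both $\theta$ and $\tau$, and $\rho+\eps\le\tau/\theta$;
\item a closed ball $U\subset D$ centered at $Z_*$ whose diameter $\delta$ satisfies $4c\delta\le\eps$, where $c$ is a Lipschitz constant of $M$ on $U$.
\end{itemize}
On $U$ we have $\|M-H_*\|\le\eps$, so $T$ is $(\tau/\theta)$-Lipschitz there by the mean value inequality. Fix $Z_0\in\Sigma(U)$ and put $M_k=M(Z_k)$.

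\smallskip\noindent\emph{Step 1: a combination of the columns decays.} We claim that some unit vector $q\in\R^r$ satisfies
\begin{equation}\label{eq:decay}
\sum_{k\ge0}\theta^{-k}|Z_kq|\le\delta/\eps.
\end{equation}
Let $w_0=w$ and $w_{k+1}=M_kw_k$. Lemma~\ref{lem:cone} gives $|w_k|\ge\varphi_\tau(w_k)\ge\tau^k$. For $(q,t)\in\R^{r+1}$, the vectors $x_k=Z_kq+tw_k$ satisfy $x_{k+1}=M_kx_k$. Since $\operatorname{rank}P_\theta\le r$, for each $N$ there is a unit vector $(q,t)$ with $P_\theta x_N=0$. For this vector, iterating Lemma~\ref{lem:cone} gives
\[
0\ge\theta^{-N}\varphi_\theta(x_N)\ge-|x_0|+\eps\sum_{k<N}\theta^{-k}|x_k|.
\]
Let $N\to\infty$ along a subsequence on which $(q,t)$ converges. The limit is a unit vector for which $\eps\sum_{k\ge0}\theta^{-k}|x_k|\le|x_0|$, and in particular $x_k\to0$. As $Z_k$ is bounded and $w_k$ is not, $t=0$. Then $|q|=1$ and $|x_0|=\lim_k|(Z_0-Z_k)q|\le\delta$, which proves \eqref{eq:decay}.

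\smallskip\noindent\emph{Step 2: comparison with a second orbit.} Let $\tilde Z_0\in\Sigma(U)$ and $\Delta_k=\tilde Z_k-Z_k$. Then $|\Delta_k|\le(\tau/\theta)^k|\Delta_0|$ and
\[
\Delta_{k+1}q=M(\tilde Z_k)\,\Delta_kq+\big(M(\tilde Z_k)-M_k\big)Z_kq.
\]
By Lemma~\ref{lem:cone}, and because $\varphi_\tau$ is $2$-Lipschitz,
\[
\varphi_\tau(\Delta_{k+1}q)\ge\tau\varphi_\tau(\Delta_kq)-2c\,(\tau/\theta)^k|\Delta_0|\,|Z_kq|.
\]
Divide by $\tau^{k+1}$ and sum over $k\ge0$. Since $\Delta_k$ is bounded and $\tau>1$, the bound \eqref{eq:decay} yields
\[
\varphi_\tau(\Delta_0q)\le\frac{2c\delta}{\eps}|\Delta_0|\le\frac12|\Delta_0|.
\]
So $\Sigma(U)$ is disjoint from $Z_0+\{\Delta:\varphi_\tau(\Delta q)>\frac12|\Delta|\}$. The set in braces is an open cone, and it is nonempty because it contains $wq^\top$. Hence no point of the closed set $\Sigma(U)$ is a point of density one. By Lebesgue's density theorem, $\Sigma(U)$ is null.
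\end{proof}

\begin{remark}
The structure of $g$ is needed here, because a strict saddle of a twice differentiable function can attract an open set. Let $\psi$ be smooth and compactly supported, with $\psi(s)=s^2$ on $[-1,1]$, and let
\[
p(x,y)=\tfrac12(x^2-y^2)+\tfrac32x^4\psi(y/x^2),
\]
where the last term is $0$ for $x=0$. Near the origin this term has gradient $O(x^2)$ and bounded second derivatives. So $p$ is twice differentiable, its gradient is locally Lipschitz, and $\nabla^2p(0)=\operatorname{diag}(1,-1)$. On the open set $\{|y|<x^2\}$, GD is the map $(x,y)\mapsto((1-\gamma)x,(1-2\gamma)y)$. For $\gamma\le\frac12$ this set is invariant, and all its orbits converge to the saddle.
\end{remark}

\section{Existence of the Limit}

The following argument is standard \cite{ama}. We include it to keep the paper self-contained.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:convergence}(b)]
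Since $\ell$ is bounded below, the sublevel sets of $g$ are compact. By Lemma~\ref{lem:descent}, $\nabla g(Z_k)\to0$, so the orbit has a cluster point $Z_*$ which is critical. The numbers $a_k=g(Z_k)-g(Z_*)$ decrease to $0$ and satisfy
\[
a_k-a_{k+1}\ge\tfrac12|\nabla g(Z_k)|\,|Z_{k+1}-Z_k|.
\]
If some $a_k$ vanishes, the orbit is eventually constant. Otherwise put $C=2/(\kappa(1-\alpha))$. Whenever $|Z_k-Z_*|<\eta$, inequality \eqref{eq:kl} and concavity of $s\mapsto s^{1-\alpha}$ give
\[
|Z_{k+1}-Z_k|\le\frac2\kappa\,a_k^{-\alpha}(a_k-a_{k+1})\le C\big(a_k^{1-\alpha}-a_{k+1}^{1-\alpha}\big).
\]
Choose $j$ with $|Z_j-Z_*|+Ca_j^{1-\alpha}<\eta$. By induction and telescoping, all later iterates stay within $\eta$ of $Z_*$, and $\sum_{k\ge j}|Z_{k+1}-Z_k|\le Ca_j^{1-\alpha}$. The orbit therefore converges, and part (a) completes the proof.
\end{proof}

\end{document}
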